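# Performative Omniprediction Is Equivalent to Agnostically Learning Conjunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** When decisions influence outcomes, a *performative omnipredictor* lets decision-makers with different objectives share one trained model. Kim and Perdomo [KP23] showed that, with $k$ possible decisions, a small model can serve every bounded loss of the decision and the outcome. Their method for finding it takes time exponential in $k$, and they left open whether this cost can be avoided.

We prove that the problem is polynomial-time equivalent to distribution-free agnostic learning of conjunctions. Under a standard pseudorandomness assumption, it therefore has no polynomial-time algorithm. This holds even when the benchmark is an explicit list of at most $k$ decision rules, so that each single loss is easy to optimize. Changing the solution concept does not help: every efficient scheme that stops calling its benchmark learner before seeing the loss yields an efficient conjunction learner, whatever it stores and however it later decides. On the positive side, we learn an $\varepsilon$-omnipredictor in time $\exp(O(k^{1/3}\log^2(k/\varepsilon)))$ with polynomially many calls to the benchmark learner.

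## 1 Introduction

One predictive model often informs many institutions. Suppose a health agency runs a randomized trial of $k$ interventions and publishes a model of each patient's chance of recovery under each of them. Clinics differ in what they can offer and what it costs them, so each picks the intervention that looks best by its own accounting. The agency would like every clinic to do as well as if it had trained its own policy on the trial data.

These predictions are *performative* [PZMH20], since acting on them changes the outcomes. Kim and Perdomo [KP23] formalized the agency's goal as performative omniprediction. They showed that it can be met without any assumption on the complexity of the true outcome probabilities.

Their learning algorithm enumerates the losses to be served. The agency, however, has no list of its future users, and there are $2^k$ possible sets of available interventions. In their closing section, Kim and Perdomo consider all bounded losses at once. They prove that small omnipredictors still exist, but find them through a search that is exponential in $k$. They ask whether the search can be made faster, and whether some technique independent of the loss class can replace it.

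For supervised learning with binary labels, such techniques exist and are efficient [GKR+22, GHK+23, OKK25]. They are the reason that one can train first and choose the objective later. In this work, we determine what the same guarantee costs under performativity.

### 1.1 Training Once under Outcome Performativity

An individual $x$ is drawn from a distribution $\mathcal D$ over $\mathcal X$ and receives a decision $a$ from a set $\hat{\mathcal Y}$ of size $k$. The outcome $y\in\{0,1\}$ equals $1$ with probability $p^*(x,a)$. The unknown function $p^*$ is called Nature. The learner sees trial data $(x,\hat y,y)\sim\mathcal D_{\rm rct}$, in which the decision $\hat y$ is uniform and independent of $x$.

Let $\mathcal L_{\rm io}$ be the class of all *input-oblivious* losses $\ell:\hat{\mathcal Y}\times\{0,1\}\to[0,1]$. The risk of a decision rule $h:\mathcal X\to\hat{\mathcal Y}$ is
$$R_\ell(h)=\mathop{\mathbb E}_{x\sim\mathcal D,\ y\sim p^*(x,h(x))}[\ell(h(x),y)].$$
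A predictor $\tilde p:\mathcal X\times\hat{\mathcal Y}\to[0,1]$ induces the best response
$$\tilde f_\ell(x)=\arg\min_{a}\ \mathbb E_{y\sim\tilde p(x,a)}[\ell(a,y)].$$
Ties are always broken by a fixed order on $\hat{\mathcal Y}$.

**Definition** (Performative Omnipredictor [KP23])**.** The predictor $\tilde p$ is an $(\mathcal L,\mathcal H,\varepsilon)$-performative omnipredictor if $R_\ell(\tilde f_\ell)\le R_\ell(h)+\varepsilon$ for all $\ell\in\mathcal L$ and $h\in\mathcal H$.

Our lower bounds use only very simple losses. Designate one decision $0$ as the default. For a *menu* $M\subseteq\hat{\mathcal Y}$ containing $0$, let
$$\ell_M(a,y)=\tfrac12\big(1-y+\mathbf 1\{a\notin M\}\big),$$
and call this class $\mathcal L_{\rm menu}$. All of these decision-makers want the outcome $y=1$. They differ only in which interventions they can afford.

### 1.2 Our Contributions

**Omniprediction Is Equivalent to Learning Conjunctions.** In agnostic learning of conjunctions [KSS94], one sees samples from an arbitrary distribution on labeled points of $\{0,1\}^n$. The goal is a classifier, of any form, whose error is within $\gamma$ of the best conjunction. This classical problem captures the question of Kim and Perdomo up to polynomial factors.

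**Theorem 1.** *The following are equivalent.*

*(a) Conjunctions are agnostically learnable in time $\mathrm{poly}(n,1/\gamma)$.*

*(b) $(\mathcal L_{\rm io},\mathcal H,\varepsilon)$-performative omnipredictors are learnable in polynomial time from trial data and a cost-sensitive classification oracle for $\mathcal H$.*

*(c) $(\mathcal L_{\rm menu},\mathcal H,\varepsilon)$-performative omnipredictors are learnable in polynomial time from trial data when $\mathcal H$ is given as a list of at most $k$ circuits.*

Here polynomial time means polynomial in $k$, $1/\varepsilon$ and the input length. Statement (a) implies polynomial-time PAC learning of DNF formulas [KSS94], and it is false if local pseudorandom generators with polynomial stretch exist [DV21]. Under that assumption, we also rule out running time $F(\varepsilon)\cdot\mathrm{poly}(k)$ for every function $F$ (Corollary 5.4).

In (c), any one loss can be optimized by trying each hypothesis. The difficulty comes entirely from serving all losses with one model. The lower bound applies to every algorithm, whether or not its output is calibrated or outcome indistinguishable. It also extends to convex Lipschitz losses (Proposition 6.1).

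**Other Ways of Training Once Are No Easier.** One might blame the requirement that decisions be best responses to $k$ predicted probabilities. The agency could instead publish an ensemble of policies, a learned representation, or all of its data. We call any such method a *train-once scheme* if it stops calling the oracle for $\mathcal H$ before the loss is revealed. The decision-maker may use unlimited computation.

**Theorem 2.** *A polynomial-time train-once scheme for $\mathcal L_{\rm menu}$ exists if and only if the statements of Theorem 1 hold.*

Thus omniprediction is a complete problem for training once. If any efficient scheme serves all menus, then an efficiently learnable predictor serves all of $\mathcal L_{\rm io}$ by best response. In contrast, a single oracle call suffices once the loss is known.

**Subexponential Time Suffices.** The exhaustive search of [KP23] can nonetheless be improved substantially.

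**Theorem 3.** *Let $\mathcal X=\{0,1\}^d$. From trial data, one can learn an $(\mathcal L_{\rm io},\mathcal H,\varepsilon)$-performative omnipredictor in time*
$$\exp\!\big(O(k^{1/3}\log^2(k/\varepsilon))\big)\cdot\mathrm{poly}(d),$$
*using $O(k^4/\varepsilon^4)$ calls to a cost-sensitive classification oracle for $\mathcal H$.*

The reduction behind Theorem 2 uses only $k=2n+1$ decisions and error $\varepsilon=\Theta(\gamma^2)$. Any improvement of the exponent $1/3$, even for fixed $\varepsilon$, would therefore improve the conjunction learners of [DKR25, CPS25].

### 1.3 Our Techniques: From Small Menus to Large Menus

An omnipredictor may be miscalibrated, so we can only reason about the choices it induces. A small menu can force a choice, and that choice then constrains the behavior on larger menus.

**Example.** Let $(u,z)\in\{0,1\}^n\times\{\pm1\}$ be a labeled example, and take $u$ as the individual. The decisions are the default and the $2n$ literals.

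- The default succeeds with probability $1/2-\delta$.
- A literal that is false at $u$ always fails.
- A literal that is true at $u$ succeeds exactly when $z=1$.

The benchmarks are the constant default and, for each literal $j$, the rule that plays $j$ when it is true and the default otherwise.

If $z$ is a fair coin, then the menu $\{0,j\}$ forces an omnipredictor to prefer $j$ to the default almost everywhere that $j$ is true. This behavior is easy to test. Now suppose that the disjunction of some set $S$ of literals is negatively correlated with $z$. A predictor with the same behavior, facing the menu $\{0\}\cup S$, abandons the default almost everywhere that the disjunction holds. For small $\delta$ it then loses to the constant default.

So an omnipredictor passes the test when labels are random and fails it when a disjunction is correlated with them. Distinguishing these cases is enough for agnostic learning [Vad17, KL18]. This argument takes a union bound over literals and needs $\varepsilon\lesssim\gamma^2/n$. To remove the factor $n$, we run the learner repeatedly. Separately for each individual, we double the weight of each literal that the last predictor overlooked.

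**A Benchmark That the Oracle Never Reveals.** For Theorem 2 there are no predictions to inspect. We let the label $z$ affect outcomes only on a small, secret, random set of individuals. The benchmark knows this set and plays the default on it. We answer oracle queries without knowing the benchmark, by optimizing pointwise as though labels were random. If every answer is adequate, the scheme never learns the secret set and cannot match the benchmark. If some answer is inadequate, the query itself yields a function correlated with $z$.

**Decision Regions Are Unions of Boxes.** Under outcome performativity, the predicted loss of a decision depends on only one coordinate of the prediction. Once the winning coordinate is fixed, each other coordinate is confined to an interval. It is therefore enough to audit the predictor on axis-aligned boxes, which are conjunctions of thresholds. For Theorem 3, we adapt the method of [DKR25, CPS25] to boxes.

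### 1.4 Related Work and Discussion

**Performative Prediction.** The setting, the solution concept and the class $\mathcal L_{\rm io}$ come from [KP23]. Our algorithm is their boosting procedure with a new auditor, and that procedure builds on [HKRR18, DKRRY21, GHK+23]. Anagnostides et al. [ACP+26] prove PPAD-completeness of performative stability, which is a fixed-point problem for a single loss. We know of no earlier hardness result for performative omniprediction against an easy benchmark class, and no earlier algorithm for $\mathcal L_{\rm io}$ that is subexponential in $k$.

**Calibration and Omniprediction.** Decision calibration was introduced in [ZKS+21]. Closest to our work, Gopalan, Hu and Rothblum [GHR24] show that auditing a given multiclass predictor for decision calibration is as hard as agnostically learning halfspaces. Hardness of auditing does not by itself imply hardness of omniprediction. The learner chooses its own predictor, and omnipredictors need not satisfy the usual sufficient conditions [CGK+26a].

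Casacuberta et al. [CGK+26b] show that multiaccuracy for a class is as hard as agnostically learning that class. In Theorem 1(c), the benchmark class is trivial to learn. The works [HTY26, ROK26] study the sample complexity of omniprediction with many outcomes. Our outcomes are binary, and the obstacle is computational.

**Agnostic Learning and Sleeping Experts.** Kanade and Steinke [KS14] connect rankings with disjunctions. They show that competing with the best ranking of sleeping experts is as hard as agnostically learning disjunctions. There the available set is observed and the benchmark class contains all rankings. Here the menu is unknown during training and the benchmark class is small.

We also use agnostic boosting [KK09, Fel10], multiplicative weights [LW94], and the Chebyshev approximation of conjunctions [NS94]. We include proofs in the forms that we need.

### Organization

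Section 2 defines the computational models and collects standard learning lemmas. Sections 3 and 4 prove the two lower bounds. Section 5 gives the algorithm and completes the proofs of Theorems 1–3. Section 6 compares the results with the supervised setting.

### Notation Overview

Throughout, $k\ge2$ and $\varepsilon,\gamma\in(0,1/2]$. Algorithms are randomized and succeed with probability at least $2/3$ unless stated otherwise. Running time also bounds the number of samples and the size of the output circuit. Every $\mathrm{poly}(\cdot)$ in a reduction is an absolute polynomial.

For a menu $M$, the *value* of a decision rule is
$$V_M(h)=\mathbb E_x\big[p^*(x,h(x))-\mathbf 1\{h(x)\notin M\}\big],\qquad\text{so that}\qquad R_{\ell_M}(h)=\tfrac12\big(1-V_M(h)\big).$$

We identify the literals on $n$ variables with $[2n]$. We write $A(u)$ for the set of $n$ literals true at $u\in\{0,1\}^n$, and $\mathrm{OR}_S(u)=\mathbf 1\{A(u)\cap S\ne\emptyset\}$. The conjunctions are exactly the functions $1-\mathrm{OR}_S$. For a distribution $P$ on pairs $(u,z)$ with $z\in\{\pm1\}$, we write $\mathrm{cor}(g)=\mathbb E_P[z\,g(u)]$.

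## 2 Train-Once Schemes and Agnostic Learning

### 2.1 Training Once

As in [KP23], an algorithm reaches a large hypothesis class through cost-sensitive classification on relabeled trial data.

**Definition 2.1** (Cost-Sensitive Oracle)**.** Let $h_1,\dots,h_{t-1}$ be the oracle's earlier answers. A query consists of a tolerance $\rho>0$ and a circuit $c$ that maps $(x,\hat y,y,h_1(x),\dots,h_{t-1}(x))$ to a vector in $[-1,1]^{\hat{\mathcal Y}}$. Abbreviate this vector as $c(x,\hat y,y)$, and let
$$\mathrm{cost}(h)=\mathbb E_{\mathcal D_{\rm rct}}\big[c(x,\hat y,y)[h(x)]\big].$$
An answer $h_t:\mathcal X\to\hat{\mathcal Y}$ is *valid* if $\mathrm{cost}(h_t)\le\mathrm{cost}(h)+\rho$ for all $h\in\mathcal H$. Answers need not lie in $\mathcal H$, and they can be evaluated anywhere at unit cost. An algorithm with running time $T$ must use $\rho\ge1/T$.

A known loss $\ell$ needs just one query. Taking $c(x,\hat y,y)[a]=\ell(a,y)\mathbf 1\{a=\hat y\}$ gives $\mathrm{cost}(h)=R_\ell(h)/k$, so $\rho=\varepsilon/k$ suffices.

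**Definition 2.2** (Train-Once Scheme)**.** A train-once scheme for $\mathcal L$ on $\mathcal X=\{0,1\}^d$ has two parts.

- $\mathsf{Train}$ receives $d,k,\varepsilon$, samples from $\mathcal D_{\rm rct}$, and oracle access. It has no other information about $\mathcal H$.
- $\mathsf{Decide}$ is an arbitrary, possibly randomized, map from a loss and the training transcript to a decision rule. The transcript includes all samples and the complete truth tables of all oracle answers.

For every $\mathcal D,p^*,\mathcal H$, every oracle giving valid answers, and each $\ell\in\mathcal L$, the resulting rule must have risk at most $\min_{h\in\mathcal H}R_\ell(h)+\varepsilon$ with probability at least $2/3$. The running time of the scheme is that of $\mathsf{Train}$.

An oracle model is needed for a statement of this generality. If $\mathsf{Decide}$ held a description of $\mathcal H$, it could simply retrain.

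### 2.2 Agnostic Learning via Distinguishing

A classifier $g$ with values in $\{0,1\}$, read as predicting $+1$ when $g=1$, has error $\Pr[z=1]-\mathrm{cor}(g)$. We can therefore state agnostic learning in terms of correlation.

**Definition 2.3.** Let $\mathcal C$ be a class of $\{0,1\}$-valued functions.

- A *$\gamma$-learner* for $\mathcal C$, given samples from any $P$, outputs a $\{0,1\}$-valued $g$ with $\mathrm{cor}(g)\ge\max_{C\in\mathcal C}\mathrm{cor}(C)-\gamma$.
- A *$(\gamma,T)$-weak learner* runs in time $T$. Whenever some $C\in\mathcal C$ has $|\mathrm{cor}(C)|\ge\gamma$, with probability at least $1/T$ it outputs a $[-1,1]$-valued $g$ with $|\mathrm{cor}(g)|\ge1/T$.

**Lemma 2.4** (Agnostic boosting [KK09, Fel10])**.** *A $(\gamma,T)$-weak learner yields a $2\gamma$-learner with running time $\mathrm{poly}(T,1/\gamma)$.*

*Proof.* Let $\omega(t)=\min\{1,\max\{0,1-t\}\}$ and $\varphi(t)=\int_t^\infty\omega(s)\,ds$. We maintain a real function $F$, initially $0$. The potential $\Phi(F)=\mathbb E[\varphi(zF(u))]$ is nonnegative and starts at $1/2$.

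Let $P_F$ be obtained from $P$ by flipping each label with probability $(1-\omega(zF(u)))/2$. Correlations under $P_F$ are $\mathrm{cor}_F(g)=\mathbb E[\omega(zF(u))\,z\,g(u)]$. Since $\omega$ is $1$-Lipschitz, every $[-1,1]$-valued $g$ satisfies
$$\Phi(F+\eta g)\le\Phi(F)-\eta\,\mathrm{cor}_F(g)+\eta^2/2.$$

Let $G=\mathbf 1\{F\ge0\}$ and $C\in\mathcal C$. Wherever $z(C-G)>0$, we have $zF\le0$ and so $\omega(zF)=1$. Hence $\mathrm{cor}_F(C-G)\ge\mathrm{cor}(C-G)$. If the latter exceeds $2\gamma$, then $|\mathrm{cor}_F(C)|>\gamma$ or $|\mathrm{cor}_F(G)|>\gamma$.

Put $\beta=\min\{\gamma,1/T\}$. In each round, take as candidates $G$ and the outputs of $\mathrm{poly}(T,1/\gamma)$ runs of the weak learner on $P_F$. Estimate their correlations under $P_F$ to within $\beta/4$. If some estimate has magnitude at least $3\beta/4$, add that candidate to $F$ with the matching sign and step size $\beta/2$. This lowers $\Phi$ by at least $\beta^2/8$. Otherwise, output $G$.

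With high probability, all estimates are accurate and there are at most $4/\beta^2$ updates. Also with high probability, some candidate has $|\mathrm{cor}_F|\ge\beta$ in every round where $G$ is not $2\gamma$-optimal. The output is then $2\gamma$-optimal. ∎

Call a distribution $P$ on $\{0,1\}^n\times\{\pm1\}$ *null* if $z$ is uniform and independent of $u$. Call it *$\gamma$-planted* if $\mathrm{cor}(\mathrm{OR}_S)\le-\gamma$ for some $S\subseteq[2n]$. Part (ii) below is the hybrid argument of [Vad17, KL18].

**Lemma 2.5.** *Suppose that an algorithm with running time $T$ has one of the following properties.*

*(i) On every $\gamma$-planted $P$, with probability at least $1/T$, it outputs a $[-1,1]$-valued $g$ with $|\mathrm{cor}(g)|\ge1/T$.*

*(ii) It accepts every null $P$ with probability at least $2/3$, and every $\gamma$-planted $P$ with probability at most $1/3$.*

*Then conjunctions have a $4\gamma$-learner with running time $\mathrm{poly}(T,n,1/\gamma)$.*

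*Proof.* (i) Suppose that $|\mathrm{cor}(1-\mathrm{OR}_S)|\ge2\gamma$. Then $|\mathrm{cor}(1)|\ge\gamma$, or $P$ is $\gamma$-planted, or $P$ with its labels negated is $\gamma$-planted. Guessing which case holds gives a $(2\gamma,\mathrm{poly}(T,n,1/\gamma))$-weak learner. Apply Lemma 2.4.

(ii) Let $P$ be $\gamma$-planted, and let $P_0$ be the null distribution with the same marginal. Choose $i\in[T]$ uniformly. Fix the algorithm's coins, its first $i-1$ samples drawn from $P$, and its last $T-i$ samples drawn from $P_0$. Let $\mathcal A(u,z)\in\{0,1\}$ be its output when the $i$th sample is $(u,z)$, and set $g(u)=(\mathcal A(u,1)-\mathcal A(u,-1))/2$.

Then $\mathrm{cor}(g)=\mathbb E_P[\mathcal A]-\mathbb E_{P_0}[\mathcal A]$. Averaging over our choices, these differences telescope, so $\mathbb E[\mathrm{cor}(g)]\le-1/(3T)$. Hence $|\mathrm{cor}(g)|\ge1/(6T)$ with probability at least $1/(6T)$, and part (i) applies. ∎

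## 3 Hardness of Performative Omniprediction

We prove the lower bound for arbitrary real scores, which will be useful in Section 6. For $q:\mathcal X\to\mathbb R^{\hat{\mathcal Y}}$, let
$$f^q_M(x)=\arg\max_a\ \big(q_a(x)-\mathbf 1\{a\notin M\}\big).$$
Call $q$ *$\varepsilon$-good* if $V_M(f^q_M)\ge V_M(h)-2\varepsilon$ for all menus $M$ and all $h\in\mathcal H$. An $(\mathcal L_{\rm menu},\mathcal H,\varepsilon)$-performative omnipredictor is exactly an $\varepsilon$-good score function with values in $[0,1]$.

The spaces and the hypothesis class depend only on $n$. Put $m=2n$ and
$$\mathcal X=[2n]^m,\qquad \hat{\mathcal Y}=\{0\}\cup([m]\times[2n]),\qquad \mathcal H=\{h_0,h_1,\dots,h_m\},$$
where $h_0\equiv0$ and $h_i(x)=(i,x_i)$. An individual is a list of $m$ literals, and $k=4n^2+1$.

**Theorem 3.1.** *Let $\varepsilon=\gamma^2/3200$. Suppose that, for every $\mathcal D$ and $p^*$ on these spaces, an algorithm learns an $\varepsilon$-good score function from $\mathcal D_{\rm rct}$ in time $T$. Then conjunctions on $n$ variables have a $4\gamma$-learner with running time $\mathrm{poly}(T,n,1/\gamma)$.*

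### 3.1 What One Omnipredictor Reveals

Set $\delta=\gamma/8$. An *encoding* is a map $\phi:\{0,1\}^n\to\mathcal X$ such that every entry of $\phi(u)$ lies in $A(u)$. Given $P$ and $\phi$, the instance $I(P,\phi)$ has individuals $x=\phi(u)$ and Nature
$$p^*(x,0)=\tfrac12-\delta,\qquad p^*(x,(i,j))=\begin{cases}\tfrac12\big(1+\mathbb E[z\mid\phi(u)=x]\big)&\text{if } j=x_i,\\ 0&\text{if } j\ne x_i.\end{cases}$$
One sample $(u,z)$ from $P$ gives one trial sample. Choose the decision uniformly. Report $y=(1+z)/2$ if it has the form $(i,x_i)$, and otherwise sample $y$ from its known probability.

Let $M_i=\{0\}\cup(\{i\}\times[2n])$. For a score function $q$, define
$$B_q(x)=\{i\in[m]:f^q_{M_i}(x)\ne(i,x_i)\},\qquad \beta(q)=\mathbb E\big[|B_q(x)|\big]/m.$$
We can estimate $\beta(q)$ from samples.

**Lemma 3.2.** *If $P$ is null and $q$ is $\varepsilon$-good for $I(P,\phi)$, then $\beta(q)\le\gamma/200$.*

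*Proof.* Under the menu $M_i$, the decision $(i,x_i)$ has value $1/2$ at $x$, and every other decision has value at most $1/2-\delta$. Comparing with $h_i$ gives $\delta\Pr[i\in B_q(x)]\le2\varepsilon$. Average over $i$, and note that $2\varepsilon/\delta=\gamma/200$. ∎

Say that $(\phi,q)$ *misses* the literal $j\in A(u)$ at $u$ if, for $x=\phi(u)$, every position $i$ with $x_i=j$ lies in $B_q(x)$. Given a set $S$ and a point with $\mathrm{OR}_S(u)=1$, let $j_S(u)$ be the first literal in $A(u)\cap S$.

**Lemma 3.3.** *Suppose that $\mathrm{cor}(\mathrm{OR}_S)\le-\gamma$ and that $q$ is $\varepsilon$-good for $I(P,\phi)$. Let $E$ be the event that $\mathrm{OR}_S(u)=1$ and $(\phi,q)$ misses $j_S(u)$ at $u$. Then $\Pr[E]\ge\gamma/2$.*

*Proof.* Let $M=\{0\}\cup([m]\times S)$ and $f=f^q_M$. With $x=\phi(u)$, define
$$\Gamma=\begin{cases}0&\text{if }f(x)=0,\\ \delta+z/2&\text{if }f(x)=(i,x_i)\text{ for some }i\text{ with }x_i\in S,\\ \delta-1/2&\text{otherwise.}\end{cases}$$
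In the third case, the decision either always fails or lies outside $M$, so its value is at most $0$. Therefore
$$-2\varepsilon\le V_M(f)-V_M(h_0)\le\mathbb E[\Gamma].$$
We claim that, pointwise,
$$\Gamma\le\delta+\tfrac12\,z\,\mathrm{OR}_S(u)+\tfrac12\mathbf 1_E.\tag{1}$$
If $\mathrm{OR}_S(u)=0$, the second case is impossible, so $\Gamma\le0$. If $\mathrm{OR}_S(u)=1$ and $f(x)\ne0$, then $\Gamma\le\delta+z/2$.

It remains to consider $\mathrm{OR}_S(u)=1$ and $f(x)=0$. Suppose that $E$ fails. Then some $i$ has $x_i=j_S(u)$ and $f^q_{M_i}(x)=(i,x_i)$. The decisions $0$ and $(i,x_i)$ both lie in $M_i\cap M$, so they compare in the same way under the two menus. Since $(i,x_i)$ wins under $M_i$, this contradicts $f(x)=0$. Thus $E$ holds, and the right side of (1) is nonnegative while $\Gamma=0$.

Taking expectations in (1) gives $\Pr[E]\ge\gamma-2\delta-4\varepsilon\ge\gamma/2$. ∎

### 3.2 Reweighting the Missed Literals

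A single predictor can satisfy the conclusions of both lemmas, since $j_S(u)$ may occupy few positions of the list. We show that it cannot keep doing so as the encoding changes.

*Proof of Theorem 3.1.* We construct the distinguisher of Lemma 2.5(ii). It runs $\tau=\lceil300\log_2(2n)/\gamma\rceil$ rounds. Round $t$ produces a pair $(\phi_t,q_t)$ and either passes or fails.

For $j\in A(u)$, let $\mu_t(u,j)$ count the passing rounds $s<t$ in which $(\phi_s,q_s)$ misses $j$ at $u$. Put
$$W_t(u)=\sum_{j\in A(u)}2^{\mu_t(u,j)},\qquad w_t(u,j)=2^{\mu_t(u,j)}/W_t(u).$$
Round $t$ has three steps.

1. Let $\phi_t(u)$ list each $j\in A(u)$ a total of $\lceil n\,w_t(u,j)\rceil$ times. This uses at most $2n=m$ positions. Fill any remaining positions with the first literal of $A(u)$.
2. Run the learner on fresh samples from $I(P,\phi_t)$ to obtain $q_t$.
3. Estimate $\beta(q_t)$ to within $\gamma/200$, with failure probability at most $1/(10\tau)$. The round passes if the estimate is at most $2\gamma/200$.

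The distinguisher accepts if at least $0.6\tau$ rounds pass.

To evaluate $\phi_t(u)$, compute $\phi_1(u),q_1(\phi_1(u)),\phi_2(u),\dots$ in order while keeping the $n$ counters. The total running time is thus $\mathrm{poly}(T,n,1/\gamma)$.

Conditioned on the past, each $q_t$ is $\varepsilon$-good with probability at least $2/3$. By Hoeffding's inequality, at least $0.6\tau$ of them are good, except with probability $e^{-2\tau/225}<0.1$. With probability at least $0.8$, this event holds and all estimates are accurate. Fix such a run.

If $P$ is null, every good round passes by Lemma 3.2, so the distinguisher accepts.

Now let $\mathrm{cor}(\mathrm{OR}_S)\le-\gamma$, and suppose that the distinguisher accepts. Write $r_t(u)=|B_{q_t}(\phi_t(u))|/m$. A missed literal $j$ places at least $n\,w_t(u,j)$ positions in $B_{q_t}(\phi_t(u))$. The missed literals therefore have total weight at most $2r_t(u)$, and each passing round satisfies
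$$W_{t+1}(u)\le W_t(u)\big(1+2r_t(u)\big).$$
Since $W_1(u)=n$ and $\log_2(1+2r)\le3r$, every $j\in A(u)$ satisfies
$$\mu_{\tau+1}(u,j)\le\log_2n+3\sum_{t\text{ passing}}r_t(u).$$
A passing round has $\mathbb E[r_t(u)]=\beta(q_t)\le3\gamma/200$. Hence
$$\mathbb E\big[\mathrm{OR}_S(u)\,\mu_{\tau+1}(u,j_S(u))\big]\le\log_2n+9\gamma\tau/200.$$
On the other hand, at least $0.2\tau$ rounds are both good and passing. By Lemma 3.3, the left side is at least $\gamma\tau/10$. This gives $11\gamma\tau/200\le\log_2n$, contrary to the choice of $\tau$. So the distinguisher rejects. ∎

## 4 Hardness of Training Once

The preceding proof used the fact that all menus respond to the same scores. We now drop every restriction on how decisions are made.

**Theorem 4.1.** *Let $k=2n+1$, $\varepsilon=\gamma^2/64$ and $d=4n+11+\lceil4\log_2(1/\gamma)\rceil$. Suppose that a train-once scheme for $\mathcal L_{\rm menu}$ runs in time $T$ on these parameters. Then conjunctions on $n$ variables have a $4\gamma$-learner with running time $\mathrm{poly}(T,n,1/\gamma)$.*

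*Proof.* If $T>2^n$, exhaustive search over conjunctions gives the conclusion, so assume $T\le2^n$. We verify the hypothesis of Lemma 2.5(i). Fix $P$ and $S$ with $\mathrm{cor}(\mathrm{OR}_S)\le-\gamma$, and put $\nu(u)=\mathbb E[z\mid u]$.

**The instance.** Set
$$\delta=\gamma/4,\qquad\theta=\gamma/2,\qquad\kappa=\gamma^2/(16T),\qquad K=2^{d-n}.$$
The choice of $d$ ensures $K\ge8T/\kappa^2$. An individual is a pair $x=(u,\xi)$, where $u$ is drawn from $P$ and $\xi\in[K]$ is uniform and independent. Draw independent bits $b(\xi)\sim\mathrm{Ber}(\theta)$ for $\xi\in[K]$. The decisions are $\{0\}\cup[2n]$, and Nature is
$$p_b(x,a)=\begin{cases}\tfrac12-\delta&\text{if }a=0,\\ \tfrac12\big(1+b(\xi)\nu(u)\big)&\text{if }a\in A(u),\\ 0&\text{otherwise.}\end{cases}$$
The class $\mathcal H$ contains a single rule $h^*$. It plays the first literal of $A(u)\cap S$ if there is one and $b(\xi)=0$. Otherwise it plays the default.

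**The simulation.** We run $\mathsf{Train}$ for at most $T$ steps, without knowing $S$ or $\nu$. To generate a trial sample, draw $(u,z)\sim P$ and uniform $\xi$ and $\hat y$. Draw $b(\xi)$ if it has not been drawn already. If $\hat y\in A(u)$ and $b(\xi)=1$, report $y=(1+z)/2$. In every other case the outcome probability is known. The samples have exactly the right distribution.

Let $p_0$ be the Nature with $b\equiv0$, which is a known function. For the $t$th query $(c,\rho)$, define
$$\bar c_t(x,a')=\frac1k\sum_a\ \mathbb E_{y\sim p_0(x,a)}\big[c(x,a,y)[a']\big],$$
$$e_t(x,a')=\frac1{2k}\sum_{a\in A(u)}\big(c(x,a,1)[a']-c(x,a,0)[a']\big).$$
Then $|e_t|\le1/2$, and the true cost of any rule $h$ is
$$\mathrm{cost}(h)=\mathbb E_x\big[\bar c_t(x,h(x))+b(\xi)\nu(u)\,e_t(x,h(x))\big].\tag{2}$$
We answer with $h_t(x)=\arg\min_{a'}\bar c_t(x,a')$, and we record the function
$$g_t(x)=e_t(x,h_t(x))-e_t(x,0)\in[-1,1].$$
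Both can be evaluated in time $\mathrm{poly}(T,d)$ by computing $h_1(x),\dots,h_t(x)$ in order. At the end, we pick a uniform query index $t$ and a uniform $\xi$, and output $g_t(\cdot,\xi)$. If there were no queries, we output $0$. We never run $\mathsf{Decide}$.

The rule $h_t$ minimizes $\bar c_t$ pointwise, and $h^*(x)=0$ whenever $b(\xi)=1$. So (2) gives
$$\mathrm{cost}(h_t)-\mathrm{cost}(h^*)\le\mathbb E_x\big[b(\xi)\nu(u)g_t(x)\big].\tag{3}$$

**The secret set stays hidden.** Let $M=\{0\}\cup S$, and let $f$ be the rule that $\mathsf{Decide}$ would return for $\ell_M$ on the simulated transcript. Define
$$F(x)=\mathbf 1\{f(x)\in A(u)\cap S\},\qquad\psi_0=\delta\,\mathrm{OR}_S+\tfrac12F\nu,\qquad\psi_t=\nu g_t\quad(t\ge1),$$
and let $Z_t=\mathbb E_x[(b(\xi)-\theta)\psi_t(x)]$.

Condition on the history of the simulation and on the coins of $\mathsf{Decide}$. This fixes all the functions $\psi_t$, which are bounded by $1$ in magnitude. It also fixes at most $T$ of the bits, and the other bits remain independent $\mathrm{Ber}(\theta)$ variables.

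The fixed bits contribute at most $T/K\le\kappa/2$ to $|Z_t|$. By Hoeffding's inequality, the others contribute more than $\kappa/2$ with probability at most $2e^{-K\kappa^2/2}\le2e^{-4T}$. A union bound over at most $T+1$ indices shows that, with probability at least $5/6$,
$$|Z_t|\le\kappa\quad\text{for all }t\ge0.\tag{4}$$

**The simulated scheme loses to the benchmark.** Under the menu $M$, a decision in $A(u)\cap S$ gains $\delta+b(\xi)\nu(u)/2$ over the default. Every other decision gains at most $0$. Therefore
$$\begin{aligned}V_M(h^*)-V_M(f)&\ge\mathbb E\big[\delta(1-b)\,\mathrm{OR}_S-F\,(\delta+b\nu/2)\big]\\&=\mathbb E\big[\delta(1-\theta)\,\mathrm{OR}_S-F\,(\delta+\theta\nu/2)\big]-Z_0\\&\ge\mathbb E\big[\mathrm{OR}_S\,(-\delta\theta-\theta\nu/2)\big]-Z_0\\&\ge\theta(\gamma/2-\delta)-Z_0\;=\;\gamma^2/8-Z_0.\end{aligned}$$
The third line uses $F\le\mathrm{OR}_S$ and $\delta+\theta\nu/2\ge0$. Under (4), the risk of $f$ exceeds that of $h^*$ by at least $\gamma^2/32>\varepsilon$.

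**Some answer must be invalid.** For each fixed $b$, consider the oracle that returns our simulated answer when it is valid and returns $h^*$ otherwise. This oracle is always valid, so the scheme succeeds against it with probability at least $2/3$. Using the same samples and coins, its run agrees with the simulation unless a simulated answer is invalid.

Averaging over $b$, with probability at least $2/3$ the simulation either contains an invalid answer or produces an $\varepsilon$-optimal $f$. Event (4) excludes the second alternative. So with probability at least $1/2$, (4) holds and some answer $h_t$ is invalid. For that $t$, (3) and (4) give
$$\theta\,\mathbb E_x[\nu(u)g_t(x)]>\rho-\kappa\ge\frac1{2T}.$$
In particular, $\mathbb E_\xi[\mathrm{cor}(g_t(\cdot,\xi))]\ge1/(2T)$. At least a $1/(4T)$ fraction of the values $\xi$ then have correlation at least $1/(4T)$. Our output has this correlation with probability at least $1/(8T^2)$, and Lemma 2.5(i) completes the proof. ∎

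## 5 Learning Algorithms for All Input-Oblivious Losses

We now turn to upper bounds. We first reduce omniprediction to agnostic learning of boxes, and then give a learner for boxes.

### 5.1 Reducing Omniprediction to Learning Boxes

Set
$$N=\lceil2/\varepsilon\rceil,\qquad\mathbb G=\{0,1/N,\dots,1\},\qquad\alpha=\frac{\varepsilon}{2k(N+2)}.$$
A *box* is a product of $k$ intervals of $\mathbb G$. We identify a box with its indicator function.

**Lemma 5.1.** *For every $\ell\in\mathcal L_{\rm io}$ and $a\in\hat{\mathcal Y}$, the set of predictions $v\in\mathbb G^k$ whose best response is $a$ is a disjoint union of at most $N+1$ boxes.*

*Proof.* Let $L_a(s)=(1-s)\ell(a,0)+s\,\ell(a,1)$, and fix $v_a=s$. The best response is $a$ exactly when $L_{a'}(v_{a'})>L_a(s)$ for all $a'$ preceding $a$, and $L_{a'}(v_{a'})\ge L_a(s)$ for all $a'$ following it. Each $L_{a'}$ is affine, so each condition confines one coordinate to an interval. Take the union over $s\in\mathbb G$. ∎

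**Algorithm Description.** We maintain a function $q:\mathcal X\to[0,1]^k$, and write $\bar q$ for its coordinatewise rounding to the nearest point of $\mathbb G$. The boxes are tested on $\bar q$, while the updates are applied to $q$. For $g:\mathcal X\to\{0,1\}$, let
$$\Delta_a(g)=\mathbb E_x\big[(p^*(x,a)-q_a(x))\,g(x)\big].$$

> **Box-Boost**
>
> Initialize $q\equiv(1/2,\dots,1/2)$, and repeat the following.
>
> 1. For each $a\in\hat{\mathcal Y}$ and $\sigma\in\{\pm1\}$, form two candidates $g$.
>
>    (a) Query the oracle with $\rho=\alpha/(2k)$ and costs $c(x,\hat y,y)[a']=-\sigma\,\mathbf 1\{a'=\hat y=a\}\,(y-q_a(x))$. For its answer $h$, take $g=\mathbf 1\{h(x)=a\}$.
>
>    (b) Turn trial samples with $\hat y=a$ into examples $(\bar q(x),z)$, where $z\in\{\pm1\}$ has mean $\sigma(y-q_a(x))$. Learn boxes on these examples to accuracy $\alpha/2$. For the resulting classifier $G$, take $g=G\circ\bar q$.
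>
> 2. Estimate $\sigma\Delta_a(g)$ for every candidate to within $\alpha/8$, using fresh samples.
> 3. If some estimate is at least $3\alpha/8$, pick one such candidate and replace $q_a$ by $q_a+\sigma\alpha g/4$, clipped to $[0,1]$. Otherwise, return $\tilde p(x,a)=\bar q_a(x)$.

**Proposition 5.2.** *Suppose that boxes in $\mathbb G^k$ have an $(\alpha/4)$-learner with running time $T$. Then Box-Boost learns an $(\mathcal L_{\rm io},\mathcal H,\varepsilon)$-performative omnipredictor in time $\mathrm{poly}(T,d,k,1/\varepsilon)$, with $O(k^4/\varepsilon^4)$ oracle calls.*

*Proof.* Repeating the box learner and validating its outputs gives accuracy $\alpha/2$ with any inverse-polynomial failure probability. We may therefore assume that all learning and estimation steps in the first $4k/\alpha^2+1$ iterations succeed.

The potential $\mathbb E_x\sum_a(q_a(x)-p^*(x,a))^2$ starts at no more than $k/4$. Each update has $\sigma\Delta_a(g)\ge\alpha/4$, and clipping cannot increase the potential. So each update lowers it by at least $2(\alpha/4)^2-(\alpha/4)^2=\alpha^2/16$. There are at most $4k/\alpha^2$ updates, and hence $O(k^2/\alpha^2)=O(k^4/\varepsilon^4)$ oracle calls.

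Each update reads only the current vector $q(x)$ and at most one oracle answer at $x$. Thus $q(x)$ is computed by one pass through the updates, and the queries have the form required by Definition 2.1. This proves the bound on the running time.

In step 1(a), $\mathrm{cost}(h)=-\sigma\Delta_a(\mathbf 1\{h=a\})/k$. In step 1(b), $\mathrm{cor}(G)=\sigma\Delta_a(G\circ\bar q)$. Each candidate is therefore within $\alpha/2$ of the best test of its type. At termination, every candidate has $\sigma\Delta_a(g)<\alpha/2$, so
$$|\Delta_a(\mathbf 1\{h=a\})|\le\alpha\qquad\text{and}\qquad|\Delta_a(B\circ\bar q)|\le\alpha\tag{5}$$
for all decisions $a$, all $h\in\mathcal H$ and all boxes $B$.

Let $R^q_\ell$ denote the risk computed with $q$ in place of Nature. Every rule $f$ satisfies
$$R_\ell(f)-R^q_\ell(f)=\sum_a\big(\ell(a,1)-\ell(a,0)\big)\,\Delta_a(\mathbf 1\{f=a\}),\qquad|R^q_\ell(f)-R^{\bar q}_\ell(f)|\le\frac1{2N}.$$
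Now apply (5), Lemma 5.1 and the optimality of $\tilde f_\ell$ under $\bar q$. For every $h\in\mathcal H$,
$$\begin{aligned}R_\ell(\tilde f_\ell)&\le R^{\bar q}_\ell(\tilde f_\ell)+k(N+1)\alpha+\tfrac1{2N}\\&\le R^{\bar q}_\ell(h)+k(N+1)\alpha+\tfrac1{2N}\\&\le R_\ell(h)+k(N+2)\alpha+\tfrac1N\;\le\;R_\ell(h)+\varepsilon.\qquad∎\end{aligned}$$

### 5.2 Learning Boxes in Subexponential Time

Boxes are exactly the conjunctions over the $kN$ Boolean variables $\mathbf 1\{v_a\ge j/N\}$. Applying [DKR25, CPS25] to these variables would put $(k/\varepsilon)^{1/3}$ in the exponent. To avoid this, we run their strategy directly on ordered coordinates. We guess a few points inside the target, and use them to restrict attention to points that can violate only a few constraints. On those points, the target has a low-degree approximation.

**Proposition 5.3.** *Boxes in $\mathbb G^k$ have a $\gamma$-learner with running time*
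$$\exp\!\big(O(k^{1/3}\log(1/\gamma)\log(kN/\gamma))\big).$$

*Proof.* By Lemma 2.4, after halving $\gamma$, it suffices to give a $(\gamma,T)$-weak learner with $T$ of this order. Replace each point $v$ by $(v,\mathbf 1-v)\in\mathbb G^{2k}$. A nonempty box then has the form $B=\{v:v\le t\}$ for some $t\in\mathbb G^{2k}$. Suppose that $|\mathrm{cor}(B)|\ge\gamma$, which implies $\Pr[B]\ge\gamma$. Put
$$r=\lceil k^{2/3}\rceil,\qquad L=\lceil8k/r\rceil,\qquad J=\lceil\log_2(4/\gamma)\rceil,\qquad D=J\lceil\sqrt r\rceil.$$
Given a vector $s$, call $v$ *light* if $v_i>s_i$ in at most $r$ coordinates, and *heavy* otherwise.

**Choosing $s$.** Let $s$ be the coordinatewise maximum of $LJ$ samples. We claim that, with probability at least $(\gamma/8)^{LJ}$,
$$s\le t\qquad\text{and}\qquad\Pr[v\in B\text{ and }v\text{ is heavy}]\le\gamma/4.\tag{6}$$
Start from $s=(-1,\dots,-1)$ and reveal the samples in $J$ batches of size $L$. Suppose that $s\le t$ before a batch, and let $E$ be the current set of heavy points in $B$. This set can only shrink as $s$ grows.

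If $\Pr[E]\le\gamma/4$, then with probability at least $\gamma^L$ the whole batch lies in $B$, which preserves $s\le t$.

Otherwise, the whole batch lies in $E$ with probability at least $(\gamma/4)^L$. Condition on this event, and draw one more point $v$ from the distribution restricted to $E$. By exchangeability, $v$ strictly exceeds the entire batch in a given coordinate with probability at most $1/(L+1)$. The expected number of coordinates in which $v$ exceeds the new $s$ is thus at most $2k/(L+1)\le r/4$. By Markov's inequality, $v$ remains heavy with probability at most $1/4$. By Markov's inequality again, the batch at least halves the mass of $E$ with probability at least $1/2$.

In either case, with probability at least $(\gamma/8)^L$, the batch preserves $s\le t$ and leaves heavy mass at most $\max\{\gamma/4,\Pr[E]/2\}$ in $B$. After $J$ such batches, (6) holds.

**Approximating $B$.** Assume (6). Let $\mathsf T$ be the Chebyshev polynomial of degree $\lceil\sqrt r\rceil$. It satisfies $|\mathsf T|\le1$ on $[-1,1]$, and $\mathsf T(1+1/r)\ge1+\lceil\sqrt r\rceil^2/r\ge2$. Hence
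$$Q(w)=\left(\frac{\mathsf T\big(1+(1-w)/r\big)}{\mathsf T(1+1/r)}\right)^{J}$$
has degree $D$, with $Q(0)=1$ and $|Q(w)|\le\gamma/4$ for $w=1,\dots,r$.

Let $\Lambda$ be the indicator of the light points, and let $w(v)=|\{i:v_i>t_i\}|$. Since $s\le t$, every light point has $w(v)\le r$. So $\Lambda\,Q(w)$ is within $\gamma/4$ of $B$ on light points, and it vanishes on heavy points. By (6),
$$|\mathrm{cor}(\Lambda\,Q(w))|\ge\gamma/2.$$

For integers $0\le w\le r$, Newton's formula gives
$$Q(w)=\sum_{j\le\min\{D,r\}}c_j\binom wj,\qquad|c_j|=\Big|\sum_{i\le j}(-1)^{j-i}\binom jiQ(i)\Big|\le2^j.$$
It follows that
$$\Lambda\,Q(w)=\sum_{|I|\le\min\{D,r\}}c_{|I|}\,g_I,\qquad\text{where}\quad g_I(v)=\Lambda(v)\prod_{i\in I}\mathbf 1\{v_i>t_i\}.$$
The coefficients have total magnitude at most $2(4k)^D$. Some $I$ therefore satisfies $|\mathrm{cor}(g_I)|\ge\gamma/(4(4k)^D)$.

**The weak learner.** Sample $s$ as above. Then guess a list of $D$ entries, each of which is either blank or a pair (coordinate, threshold). Output the product of $\Lambda$ and the listed threshold functions. Given (6), this output is $g_I$ with probability at least $(2k(N+1)+1)^{-D}$. Both $D$ and $LJ$ are $O(k^{1/3}\log(1/\gamma))$, which gives the stated bound. ∎

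### 5.3 End-to-End Analysis

*Proof of Theorems 1 and 2.* Assume (a). The encoding by $kN$ threshold variables gives a polynomial-time learner for boxes, so Proposition 5.2 gives (b). When $\mathcal H$ is an explicit list, the oracle can be implemented by estimating the cost of every hypothesis. Thus (b) implies (c). Theorem 3.1 shows that (c) implies (a).

An algorithm as in (b), followed by best response, is a train-once scheme. Conversely, a polynomial-time train-once scheme for $\mathcal L_{\rm menu}$ implies (a) by Theorem 4.1. ∎

*Proof of Theorem 3.* Combine Propositions 5.2 and 5.3, with $N=O(1/\varepsilon)$ and $\gamma=\alpha/4=\Theta(\varepsilon^2/k)$. ∎

For a concrete hardness statement, we use the main assumption of Daniely and Vardi.

**Assumption** (Local pseudorandom generators [DV21])**.** For every $s>1$, there are a constant $r$ and a predicate $\Pi:\{0,1\}^r\to\{0,1\}$ with the following property. Draw a uniform seed $\zeta\in\{0,1\}^n$, and draw $n^s$ independent uniform $r$-tuples $e$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the bits $\Pi(\zeta_e)$ from uniform bits with advantage greater than $1/3$.

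**Corollary 5.4.** *Under this assumption, for every function $F$, no algorithm for the task in Theorem 1(c) runs in time $F(\varepsilon)$ times a polynomial in $k$ and the input length. The same holds for train-once schemes for $\mathcal L_{\rm menu}$.*

*Proof.* In Theorems 3.1 and 4.1, $\varepsilon$ depends only on $\gamma$. Such an algorithm would therefore give, for every constant $\gamma$, a $\gamma$-learner for conjunctions with running time $O(n^c)$, where $c$ does not depend on $\gamma$. We now argue as in [DV21].

Take $s=c+2$ and the corresponding $r$ and $\Pi$. Encode a tuple by $r$ one-hot blocks $(u_{j,i})_{i\in[n]}$, and label it with its challenge bit written as $\pm1$. Given the seed, these examples are independent and identically distributed. For each $\pi\in\{0,1\}^r$, the event $\zeta_e=\pi$ is the conjunction
$$\bigwedge_{j\le r}\ \bigwedge_{i:\ \zeta_i\ne\pi_j}\neg u_{j,i}.$$
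One of these events has probability at least $2^{-r}$. In the pseudorandom case the label is constant on it, so its correlation has magnitude at least $2^{-r}$.

Run the learner with $\gamma=2^{-r-1}$ on the labels and on their negation. In the pseudorandom case, with probability at least $2/3$, one output has correlation of magnitude at least $\gamma$. In the uniform case, every function has correlation $0$. Validation on fresh examples distinguishes the cases with advantage greater than $1/3$. It uses $O(n^c)\le n^s$ examples in total for large $n$, a contradiction. ∎

## 6 Connections to Supervised Omniprediction

Performativity is essential to these lower bounds. If $p^*(x,a)$ does not depend on $a$, the predictor can be a single number. Boxes then become intervals, and Box-Boost runs in polynomial time, in line with [GHK+23, OKK25]. We close by asking which parts of the supervised picture can be recovered.

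**On Convex Losses.** The original omniprediction theorem [GKR+22] concerns losses that are convex and Lipschitz in the decision. This restriction does not restore efficiency under performativity, because Nature can cancel the curvature of the loss.

**Proposition 6.1.** *Let $\hat{\mathcal Y}=\{0,1/k,\dots,(k-1)/k\}$. Theorem 1 remains true if $\mathcal L_{\rm menu}$ in (c) is replaced by the losses in $\mathcal L_{\rm io}$ that are convex and $1$-Lipschitz in the decision.*

*Proof.* Only the implication to (a) needs proof. Identify the decisions of Section 3 with this grid, and put $\lambda=1/(2k^2)$. Given a Nature $p^*$ and a menu $M$, define
$$p'(x,a)=a^2/2+\lambda\,p^*(x,a),\qquad\ell'_M(a,y)=\tfrac12\big(1-y+a^2/2+\lambda\mathbf 1\{a\notin M\}\big).$$
Both take values in $[0,1]$. The second differences of $\ell'_M$ in $a$ are at least $(k^{-2}-2\lambda)/2=0$, and its slopes have magnitude at most $(1+\lambda k)/2\le1$. A trial outcome $y$ for $p^*$ gives one for $p'$ by sampling from $\mathrm{Ber}(a^2/2+\lambda y)$.

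Under $p'$, a rule $h$ has $\ell'_M$-risk $(1-\lambda V_M(h))/2$. The best response to a predictor $\tilde p$ is $f^q_M$, where $q_a(x)=(\tilde p(x,a)-a^2/2)/\lambda$. An omnipredictor with error $\lambda\varepsilon$ thus yields an $\varepsilon$-good score function. Apply Theorem 3.1. ∎

**On Retraining.** Under the assumption above, an efficient scheme must sometimes return to the oracle after seeing a loss. It need not do so often. The following observation uses lazy updates in the manner of [HR10].

**Proposition 6.2.** *Suppose that $m$ losses from $\mathcal L_{\rm io}$ arrive one at a time, possibly adaptively. One can maintain a predictor whose best response is $\varepsilon$-optimal for the current loss, in total time $m\cdot\mathrm{poly}(d,k,1/\varepsilon,\log m)$. The total number of oracle calls is $O(k^4/\varepsilon^4)$, independently of $m$.*

*Proof.* When a loss arrives, resume Box-Boost from the current $q$. In step 1(b), use as candidates the boxes that Lemma 5.1 gives for this loss. Repeat step 1(a) only when $q$ has changed. Make all estimates with enough confidence for a union bound over the whole sequence.

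For a given loss, the proof of Proposition 5.2 uses (5) only for the boxes of that loss, so the guarantee follows. The potential is never reset, so there are at most $4k/\alpha^2$ updates in total. ∎

**On Fixed Accuracy.** Our lower bounds preserve accuracy up to squaring, while our algorithm calls the conjunction learner at accuracy $\Theta(\varepsilon^2/k)$. We therefore do not determine whether omniprediction is possible in time $k^{F(\varepsilon)}$. By Theorem 3.1, such an algorithm would agnostically learn conjunctions in polynomial time at every fixed accuracy.
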